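# Revisiting Weight Tying: How the Exploding Gradient Ghost Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

At standard initialization, gradients in plain batch-normalized networks grow exponentially with depth. We prove that this growth can be removed by changing only the dependence between layers. The architecture and activation stay the same, and every weight matrix keeps i.i.d. Gaussian entries.

Let each layer be a randomly rotated transpose of the previous one. In the wide limit, gradients are then bounded over all depths if and only if $\operatorname{Var}\sigma'(g)<(\mathbb E\sigma'(g))^2$, where $\sigma$ is the activation and $g$ is standard normal. This holds for tanh, SELU, GELU and leaky ReLU. ReLU is exactly critical: its gradient variance grows like $2L/\pi^2$ at depth $L$, instead of $(\pi/(\pi-1))^{L-1}$. Tying only the upper part of the spectrum makes it bounded too. These networks converge to a nonlinear, non-degenerate kernel at infinite depth.

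The results follow from an exact formula for every rotation-invariant dependence between layers. With RMS normalization, the gradient results hold at width polynomial in depth.

## 1. Introduction

Normalization keeps the forward pass of a deep network stable, but not the backward pass. Philipp et al. (2017) observed exponential gradient growth in normalized plain networks. For BatchNorm, Yang et al. (2019) showed that neither the weight variance nor the choice of nonlinearity removes it. The known remedies add skip connections or start the network close to a linear one.

Hu (n.d.) traces the growth to the Gaussian Poincaré inequality: a nonlinear activation scales derivatives more than it scales signals. Hu's SeqNet widens each block $k$ times and ties its two matrices by transposition. This lowers the ReLU growth rate from $\pi/(\pi-1)$ to $(k+2)/(k+2-2/\pi)$, and the resulting 50-layer network trains well. The growth is still exponential. This leaves a basic question: **must a normalized plain network with a fixed nonlinearity explode, or can dependence between its layers stop it?**

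We show that dependence can stop it, without widening. Draw a square Gaussian matrix $W_1$ and set

$$W_{l+1}=Q_lW_l^\top,\qquad Q_l\text{ independent Haar orthogonal matrices.}\tag{1}$$

Each layer on its own is an ordinary Gaussian layer.

The mechanism is as follows. In a generic basis, an activation acts as a multiple of the identity plus isotropic noise, and only the noise scales signals and derivatives differently. Independent layers amplify old signal and new noise equally, so the noise takes over. Under (1), old signal collects in the top singular directions, where the variance gain is $4$. New noise starts with gain $1$. Whether the noise catches up depends on a single number attached to the activation.

We make three contributions.

1. We compute forward and backward propagation exactly for arbitrarily dependent layers in a generic neuron basis (Theorem 3.2).
2. We solve (1) and a family containing it. There are bounded, linear and exponential phases (Theorem 4.2), and the first two have a nonlinear infinite-depth kernel (Theorem 4.4).
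3. We determine the price. For every tie in this class, bounded gradients force the effective dimensions of the layers to sum to $O(\text{width})$ (Theorem 5.1).

All results concern initialization. The proofs are in the appendices.

## 2. Networks and Scaling Ratios

For $v,w\in\mathbb R^n$, let $\langle v,w\rangle=v^\top w/n$ and $|v|^2=\langle v,v\rangle$. For a matrix $M$, let $\tau(M)=\operatorname{tr}(M)/n$, and let $\|M\|$ be its operator norm.

### 2.1. The activation

**Assumption 2.1.** The activation $\sigma$ is absolutely continuous and not affine, $\sigma'$ has bounded variation, and $\mathbb E\sigma'(g)>0$.

Put $\phi=(\sigma-\mathbb E\sigma(g))/\mathbb E\sigma'(g)$. Then $\phi(z)=z+\varrho(z)$, where $\varrho=\sum_{k\ge2}c_kh_k$ in the orthonormal Hermite basis. Define

$$\Psi(q)=\sum_{k\ge2}c_k^2q^k,\qquad \chi_f=\Psi(1)=\frac{\operatorname{Var}\sigma(g)}{(\mathbb E\sigma'(g))^2}-1,\qquad \chi_b=\Psi'(1)=\frac{\operatorname{Var}\sigma'(g)}{(\mathbb E\sigma'(g))^2}.$$

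Thus $\chi_b\ge2\chi_f>0$. Also, $\Psi(q)=\mathbb E\varrho(g)\varrho(g')$ for standard normals with correlation $q$.

### 2.2. The networks

The input is $x_0\in\mathbb R^n$, the output is $z_L$, and

$$z_l=\operatorname{Norm}(W_lx_{l-1}),\qquad x_l=\phi(z_l).$$

We treat two normalizations.

- **BatchNorm network.** Each neuron is standardized over a batch of size $B$, and derivatives pass through the batch statistics. Replacing $\phi$ by $\sigma$ gives the same function. We take $n^\gamma\le B\le n^{1/\gamma}$ for a fixed $\gamma\in(0,1)$. The inputs are standard Gaussian vectors. They are independent, except that the first two may have coordinatewise correlation $r$.
- **RMS network.** Here $\operatorname{Norm}(v)=v/|v|$, and the inputs are arbitrary fixed vectors with $|x_0|=1$. The correlation of two inputs is $r=\langle x_0,x_0'\rangle$.

**Definition 2.2.** For $0\le j<L$, the backward ratio $R_j$ is the mean squared singular value of $\partial z_L/\partial x_j$. For BatchNorm, this is the $nB\times nB$ Jacobian of the whole batch.

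Equivalently, $R_j$ is the factor by which backpropagation to $x_j$ scales the mean square of a white output derivative. The input and output have unit variance, so $R_0$ is Hu's ratio $R_b/R_f$ for the whole network.

## 3. Theory of Tied Layers

**Proof strategy.** We split each activation into its linear part and its noise. Noise created at different layers is nearly orthogonal, however the layers are tied. The variance at a layer is therefore a sum over the earlier layers that created it.

**Definition 3.1.** A *rotation-invariant tie* is an initialization

$$W_l=O_lA_lO_{l-1}^\top,$$

where $O_0,\dots,O_L$ are independent Haar orthogonal matrices. The *cores* $A_1,\dots,A_L$ are arbitrary $n\times n$ matrices independent of the $O_l$.

In words, one takes any weights and chooses the neuron basis of each layer at random. If the cores are random, we condition on them. For $j<l$, put

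$$P_{j,l}=A_l\cdots A_{j+1},\qquad m_{j,l}=\tau(P_{j,l}^\top P_{j,l})=\tfrac1n\|W_l\cdots W_{j+1}\|_F^2 .$$

Assume $m_{j,l}>0$, and let $\Lambda=\max_{j<l}\|P_{j,l}\|^2/m_{j,l}$. Define

$$Z_{j,l}(t)=m_{j,l}+t\sum_{j<i<l}Z_{j,i}(t)\,m_{i,l}.\tag{2}$$

Set $F_0=1$ and $F_l=Z_{0,l}(\chi_f)$. Finally, define

$$R_j^*=\frac{F_j\,Z_{j,L}(\chi_b)}{F_L},\qquad q_l(r)=\frac1{F_l}\Big(m_{0,l}\,r+\sum_{0<i<l}m_{i,l}F_i\,\Psi(q_i(r))\Big).\tag{3}$$

**Theorem 3.2.** *For every rotation-invariant tie, the following hold in probability as $n\to\infty$.*

*(a) In the RMS network, if $\Lambda L^3\log n/\sqrt n\to0$, then $\max_j|R_j/R_j^*-1|\to0$.*

*(b) Let $L$ be fixed, and suppose $\|A_l\|\le K_0$ and $m_{j,l}\ge1/K_0$ for a constant $K_0$. In both networks, $R_j/R_j^*\to1$. For two inputs with correlation $r$, the outputs satisfy $\langle z_L,z_L'\rangle-q_L(r)\to0$.*

In particular, the explosion factor is a ratio of two values of one polynomial:

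$$R_0^*=Z_{0,L}(\chi_b)\,/\,Z_{0,L}(\chi_f).$$

**Remark 3.3.** For independent Gaussian layers, $m_{j,l}\to1$, so $Z_{0,L}(t)\to(1+t)^{L-1}$. This gives the known rate $\mathbb E\sigma'(g)^2/\operatorname{Var}\sigma(g)$. Merging the adjacent linear layers of a SeqNet gives, up to scale, $m_{j,l}\to k^{-1}(1+1/k)^{l-j-1}$. The rate is then $(k+1+\chi_b)/(k+1+\chi_f)$, which agrees with Hu's Proposition 4.1 for ReLU.

## 4. Plain Networks without Exploding Gradients

### 4.1. Balanced Gaussian initialization

**Definition 4.1.** Fix a cutoff $\lambda_*\in[0,4)$. Let $G$ be an $n\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries. Let $\lambda_i$ be the eigenvalues of $G^\top G$, and let $D=\operatorname{diag}(\sqrt{\lambda_i})$. The *balanced Gaussian initialization* has cores $A_l=DU_l$. Here $U_l$ fixes the coordinates with $\lambda_i\ge\lambda_*$ and is an independent Haar rotation on the others.

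Every $W_l$ has exactly the law of $G$. Normalization cancels the overall scale, so He's variance $2/n$ gives the same network. For $\lambda_*=0$, we have $W_{l+1}=(O_{l+1}O_{l-1}^\top)W_l^\top$, which is scheme (1).

Let $\nu$ be the Marchenko–Pastur law, with density $\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}$ on $(0,4)$. Let $\nu_0$ and $\bar\lambda$ be its mass and conditional mean below $\lambda_*$, both taken to be zero if $\lambda_*=0$. Define

$$\mu_k=\int_{\lambda_*}^4\lambda^k\,d\nu+\nu_0\bar\lambda^k,\qquad \chi_c=\Big(\sum_{k\ge1}\mu_k4^{-k}\Big)^{-1}.$$

Let $\rho_{j,L}$ and $K_L(r)$ be the values of $R_j^*$ and $q_L(r)$ when $m_{j,l}=\mu_{l-j}$.

### 4.2. Three phases

**Theorem 4.2 (main theorem).** *Under balanced Gaussian initialization, $\max_j|R_j/\rho_{j,L}-1|\to0$ in probability as $n\to\infty$. This holds for the BatchNorm network at every fixed depth, and for the RMS network at all depths $L\le n^{1/10}$. As $L\to\infty$, exactly one of the following occurs.*

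*(i) **Bounded phase.** If $\chi_b<\chi_c$, then*

$$\rho_{0,L}\to\Big(\frac{\chi_c-\chi_f}{\chi_c-\chi_b}\Big)^2,\qquad \rho_{j,L}\asymp\Big(\frac{L}{j(L-j)}\Big)^{3/2}\quad\text{uniformly in }0<j<L.$$

*Thus $cL^{-3/2}\le\rho_{j,L}\le C$ at every layer and every depth.*

*(ii) **Critical phase.** If $\chi_b=\chi_c$, then*

$$\rho_{0,L}\sim\frac{(\chi_c-\chi_f)^2}{2\chi_c^4}\,L,$$

*and $cL^{-3/2}\le\rho_{j,L}\le CL$ at every layer.*

*(iii) **Exploding phase.** If $\chi_b>\chi_c$, then $\lim_L\rho_{0,L}^{1/L}>1$.*

*The threshold is $\chi_c=1$ for $\lambda_*=0$. It exceeds $1$ for every $\lambda_*\in(0,4)$ and tends to $3$ as $\lambda_*\uparrow4$. The constants depend only on $\sigma$ and $\lambda_*$.*

ReLU has $\chi_b=1$ and $\chi_f=1-2/\pi$, which gives the following.

**Corollary 4.3.** *For ReLU under scheme (1), $\rho_{0,L}\le(L+1)/2$ for all $L$, and $\rho_{0,L}\sim2L/\pi^2$. For ReLU with any cutoff $\lambda_*\in(0,4)$, $\sup_{j,L}\rho_{j,L}<\infty$.*

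Table 1 evaluates these formulas. Leaky ReLU with slope $a\in(0,1)$ has $\chi_b=((1-a)/(1+a))^2<1$, so it is always in the bounded phase.

| Activation | $\chi_f$ | $\chi_b$ | Independent layers | Balanced, $L\to\infty$ |
|---|---|---|---|---|
| SELU | 0.030 | 0.104 | $1.072^{L-1}$ | 1.17 |
| tanh | 0.075 | 0.266 | $1.178^{L-1}$ | 1.59 |
| GELU | 0.383 | 0.823 | $1.319^{L-1}$ | 12.2 |
| ReLU | 0.363 | 1 | $1.467^{L-1}$ | $2L/\pi^2$ |
| ReLU, $\lambda_*=3$ | 0.363 | 1 | $1.467^{L-1}$ | 25.7 |

Table 1: Wide-limit values of $R_0$, rounded. The cutoff is $0$ except in the last row.

### 4.3. The network stays nonlinear

Gradients can also be tamed by making the network linear, or by mapping all inputs to one point. Neither happens here.

**Theorem 4.4.** *If $\chi_b\le\chi_c$, then $K_L$ converges pointwise on $[-1,1]$ to a continuous function $K_\infty$. With $\omega=(1-\chi_f/\chi_c)^2\in(0,1)$,*

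$$K_\infty(1)=1,\qquad K_\infty(r)=\omega r+O(r^2),\qquad \omega r\le K_\infty(r)\le r\quad(0\le r\le1).$$

So nearby inputs stay nearby, distinct inputs stay distinct, and the kernel is not linear. For ReLU under (1), its linear part carries the fraction $4/\pi^2$ of the variance. With independent layers, in contrast, every correlation $r\in[0,1)$ tends to zero.

## 5. Limits of Tying

For a covariance matrix $\Sigma$, call $\dim\Sigma=\operatorname{tr}\Sigma/\|\Sigma\|$ its effective dimension. Define

$$\Sigma_1=A_1A_1^\top,\qquad \Sigma_{l+1}=A_{l+1}\big(\Sigma_l+\chi_f\tau(\Sigma_l)I\big)A_{l+1}^\top.\tag{4}$$

Up to scale, $\Sigma_l$ describes how the variance of layer $l$ is spread over directions, in the basis $O_l$.

**Theorem 5.1.** *Take any rotation-invariant tie. Let $\kappa_l\in(0,1]$ and*

$$b=\prod_{l=1}^{L-1}\frac{1+\chi_b\kappa_l}{1+\chi_f\kappa_l}.$$

*(a) If $\dim\Sigma_l\ge\kappa_ln$ for all $l<L$, then $R_0^*\ge b$. Equality holds when all cores are the same orthogonal projection of rank $\kappa n$ and $\kappa_l=\kappa$.*

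*(b) Consider the BatchNorm network of Theorem 3.2(b). Suppose that, with probability tending to one, the batch covariance of $W_lx_{l-1}$ has effective dimension at least $\kappa_ln$ for all $l<L$. Then $R_0\ge b-o(1)$ in probability.*

We have $\log b\ge c\sum_l\kappa_l$, where $c>0$ depends only on $\sigma$. Carrying $d$ effective dimensions through $L$ layers with bounded gradients therefore needs width $\Omega(Ld)$. Scheme (1) pays this price automatically. In its bounded and critical phases, $\dim\Sigma_l\asymp n\,l^{-3/2}$ in the wide limit, and this is summable.

For sufficiently nonlinear activations, no rotation-invariant tie with Gaussian layers avoids explosion.

**Proposition 5.2.** *If $\chi_b>4$, there is $c>0$ with the following property. For every rotation-invariant tie whose layers each have the law of $G$, and every fixed $L$, both networks satisfy $R_0\ge ce^{cL}$ with probability tending to one.*

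Theorem 4.2 gives bounded gradients whenever $\chi_b<3$. We do not settle the range $3\le\chi_b\le4$.

## 6. Related Work and Discussion

**Explosion and its remedies.** Philipp et al. (2017), Yang et al. (2019) and Luther and Seung (2019) analyze independent layers. The scaling ratios, and the idea of fighting explosion with a transpose tie, come from Hu. Balduzzi et al. (2017) double the width to make a ReLU network exactly linear. Martens et al. (2021) weaken the nonlinearity as depth grows. Meterez et al. (2024) prove depth-independent gradient bounds under a simplified BatchNorm with orthogonal weights and linear activations. Theorem 4.2 obtains such bounds, in the wide limit, with a fixed nonlinear activation and Gaussian layers.

**Borrowed ideas.** Aligned singular vectors appear in Saxe et al. (2014) and in the balanced initialization of Arora et al. (2019). Both analyze them in linear networks, and the latter also test a small ReLU network.

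Forward recursions of type (4) appear in Cui et al. (2023) and, for dependent Gaussian layers, in Schröder et al. (2024). We add the backward formula, control at growing depth, and the large-depth solution.

Conditioning a Haar matrix on a few vectors is standard in message passing (Rangan et al., 2019). With $m_{j,l}=\mu_{l-j}$, equation (2) is the homogeneous pinning model (Giacomin, 2007). The accumulation of variance at the spectral edge parallels condensation in Kingman's (1978) mutation model.

**What skip connections add.** Hu asks what skip connections provide beyond stable gradients. Theorem 5.1 identifies one benefit. Scaled residual networks keep a well-conditioned Jacobian on the full width (Tarnowski et al., 2019). A plain network with a rotation-invariant tie must give up a factor of order $L$ in average effective dimension.

**Limitations.** We treat fully connected networks at initialization and report no training experiments. The BatchNorm results send width and batch size to infinity before depth. The polynomial-width result is proved only for RMS normalization.

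## 7. Conclusion

Nonlinearity and normalization do not by themselves force exploding gradients. Aligning the singular vectors of consecutive Gaussian layers gives bounded gradients below an explicit threshold, and ReLU lies exactly on that threshold for the simplest tie. The network remains nonlinear at infinite depth. The unavoidable cost is effective dimension.

## References

S. Arora, N. Cohen, N. Golowich, and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. *ICLR*, 2019.

D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.

H. Cui, F. Krzakala, and L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. *ICML*, 2023.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

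G. Giacomin. *Random Polymer Models*. Imperial College Press, 2007.

F. Götze and A. Tikhomirov. The rate of convergence of spectra of sample covariance matrices. *Theory Probab. Appl.*, 2010.

K. Hu. Revisiting exploding gradient: A ghost that never leaves. Manuscript, n.d.

J. F. C. Kingman. A simple model for the balance between selection and mutation. *J. Appl. Probab.*, 1978.

K. Luther and H. S. Seung. Sample variance decay in randomly initialized ReLU networks. arXiv:1902.04942, 2019.

J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.

A. Meterez et al. Towards training without depth limits: Batch normalization without gradient explosion. *ICLR*, 2024.

G. Philipp, D. Song, and J. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577, 2017.

S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

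M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.

A. Saxe, J. McClelland, and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

D. Schröder, D. Dmitriev, H. Cui, and B. Loureiro. Asymptotics of learning with deep structured (random) features. arXiv:2402.13999, 2024.

W. Tarnowski et al. Dynamical isometry is achieved in residual networks in a universal way for any activation function. *AISTATS*, 2019.

G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. Schoenholz. A mean field theory of batch normalization. *ICLR*, 2019.

## A. Proof of Theorem 3.2

Let $\delta=\log n/\sqrt n$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/n$. We only ever intersect polynomially many such events.

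We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\mathbf g$,

$$\mathbb P\big(|\mathbf g^\top M\mathbf g-\operatorname{tr}M|>t\big)\le2\exp\big(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\big).$$

### A.1. One layer

**Lemma A.1.** *Let $(e,e')$ be the image of a fixed pair under a Haar rotation of a subspace that contains the pair and has codimension at most two. The case $e=e'$ is allowed. For fixed $v$ and $M$, w.o.p.,*

$$\langle e,v\rangle=O(\delta|e||v|),\qquad \langle e,Me'\rangle=\tau(M)\langle e,e'\rangle+O(\delta\|M\||e||e'|).$$

*Proof.* By bilinearity, it suffices to take $e,e'$ from a random orthonormal pair in the subspace. Such a pair is obtained by projecting two independent Gaussian vectors and applying Gram–Schmidt. W.o.p. this moves each vector by $O(\delta)$ in the norm $|\cdot|$. Now apply the Gaussian tail bound and Hanson–Wright to the Gaussian vectors. ∎

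For a Haar matrix $O$ and $w\ne0$, define the homogeneous map

$$T(w)=|w|\,O^\top\phi(Ow/|w|).$$

**Lemma A.2.** *Fix nonzero $w,u$ in a plane $E$, and let $\theta=\langle w,u\rangle/(|w||u|)$. Let $u^+$ be either (i) the derivative $DT(w)u$, or (ii) the value $T(u)$. Decompose*

$$T(w)=w+d+e,\qquad u^+=u+d'+e',\qquad d,d'\in E,\quad e,e'\perp E.$$

*Given the restriction $O|_E$, the pair $(e,e')$ is a Haar rotation in $E^\perp$ of a fixed pair. Moreover, w.o.p.,*

$$|d|=O(\delta|w|),\qquad |d'|=O(\delta|u|),\qquad |e|^2=(\chi_f+O(\delta))|w|^2.$$

*In case (i),*

$$|e'|^2=\big(\chi_f\theta^2+\chi_b(1-\theta^2)+O(\delta)\big)|u|^2,\qquad \langle e,e'\rangle=(\chi_f\theta+O(\delta))|w||u|.$$

*In case (ii),*

$$|e'|^2=(\chi_f+O(\delta))|u|^2,\qquad \langle e,e'\rangle=(\Psi(\theta)+O(\delta))|w||u|.$$

*Proof.* By homogeneity, take $|w|=|u|=1$. Write $u=\theta w+\sqrt{1-\theta^2}\,v$, where $w,v$ is an orthonormal basis of $E$. Put $z=Ow$ and $y=Ov$. Then $DT(w)w=T(w)$, and

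$$O(T(w)-w)=\varrho(z),\qquad O(DT(w)v-v)=\varrho'(z)\odot y,$$

$$O(T(u)-u)=\varrho\big(\theta z+\sqrt{1-\theta^2}\,y\big).$$

These vectors depend only on $(z,y)$. Given $(z,y)$, the map $O^\top$ is a uniformly random isometry from $\{z,y\}^\perp$ to $E^\perp$. This proves the distributional claim.

For the estimates, write $z=\mathbf g/|\mathbf g|$ and $y=\mathbf g'+O(\delta)$, with independent Gaussian vectors $\mathbf g,\mathbf g'$. The function $\varrho$ is Lipschitz. In inner products not involving $\varrho'$, we may therefore replace $(z,y)$ by $(\mathbf g,\mathbf g')$ at cost $O(\delta)$. By Bernstein's inequality, each is within $O(\delta)$ of its mean. The means are $0$ against $z$ and $y$, $\chi_f$ for the squared norms, and $\Psi(\theta)$ for the cross term.

Since $\varrho'$ is bounded, we may replace $\varrho'(z)\odot y$ by $\varrho'(z)\odot\mathbf g'$. Condition on $\mathbf g$ and apply Bernstein's inequality again. Up to $O(\delta)$, this vector has

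- inner product $0$ with $z$ and with $\varrho(z)$;
- inner product $\frac1n\sum_i\varrho'(z_i)$ with $y$;
- squared norm $\frac1n\sum_i\varrho'(z_i)^2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and $|\mathbf g|=1+O(\delta)$, the empirical law of the $z_i$ is within Kolmogorov distance $O(\delta)$ of $\mathcal N(0,1)$. Both $\varrho'$ and $\varrho'^2$ have bounded variation. The last two averages are therefore $O(\delta)$ and $\chi_b+O(\delta)$. All the estimates follow by bilinearity. ∎

### A.2. The RMS network

Let $T_l$ be the map $T$ built from $O_l$. Put

$$y_0=O_0^\top x_0,\qquad w_l=A_ly_{l-1},\qquad y_l=T_l(w_l),$$

with the convention $|w_0|=1$. By induction, $z_l=O_lw_l/|w_l|$ and $x_l=O_ly_l/|w_l|$.

Fix $j$, and let $\xi$ be an independent uniform vector with $|\xi|=1$. Define the tangent vectors

$$u_{j+1}=A_{j+1}\xi,\qquad u_{l+1}=A_{l+1}DT_l(w_l)u_l.$$

Let $\theta_l$ be the cosine between $w_l$ and $u_l$. With $J=(\partial z_L/\partial x_j)O_j$, the chain rule gives

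$$|J\xi|^2=|w_j|^2\,|u_L|^2\,(1-\theta_L^2)/|w_L|^2.\tag{5}$$

**Step 1: unrolling.** The pair $(w_l,u_l)$ is independent of $O_l$, so Lemma A.2 applies at each layer. For $l\le j$, we apply it to $w_l$ alone. Set $e_0=y_0$, $e_j'=\xi$, and $d_0=d_j'=0$. Set $e_i'=d_i'=0$ for $i<j$. Then

$$w_l=\sum_{i<l}P_{i,l}(e_i+d_i),\qquad u_l=\sum_{i<l}P_{i,l}(e_i'+d_i').\tag{6}$$

**Step 2: near orthogonality.** For $a_i\in\{e_i,e_i'\}$ and $b_k\in\{e_k,e_k'\}$, w.o.p.,

$$\langle P_{i,l}a_i,P_{k,l}b_k\rangle=\mathbf 1_{i=k}\,m_{i,l}\langle a_i,b_i\rangle+O\big(\delta\Lambda\sqrt{m_{i,l}m_{k,l}}\,|a_i||b_k|\big).\tag{7}$$

For $i\ne k$, condition on everything before the later vector's random rotation, and use the first bound of Lemma A.1. For $i=k$, use the second bound. The only exception is the pair $(e_j,\xi)$, for which the first bound makes both inner products negligible.

Lemma A.2 and $\chi_b\ge\chi_f>0$ give $|d_i|=O(\delta|e_i|)$ and $|d_i'|=O(\delta|e_i'|)$. Terms containing a $d$ or $d'$ therefore obey the error bound in (7).

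Put

$$\eta=\delta\Lambda L,\qquad N_l=\sum_{i<l}m_{i,l}|e_i|^2,\qquad N_l'=\sum_{i<l}m_{i,l}|e_i'|^2.$$

Summing (7) and using Cauchy–Schwarz yields

$$|w_l|^2=(1+O(\eta))N_l,\qquad |u_l|^2=(1+O(\eta))N_l',\tag{8}$$

$$\langle w_l,u_l\rangle=\sum_{i<l}m_{i,l}\langle e_i,e_i'\rangle+O\big(\eta\sqrt{N_lN_l'}\big).\tag{9}$$

The constants depend only on $\sigma$. Inductively, (8) also shows that the vectors to which we apply Lemma A.2 are nonzero.

**Step 3: the recursions.** By (8),

$$|w_l|^2=(1+O(\eta))\Big(m_{0,l}+\chi_f\sum_{0<i<l}m_{i,l}|w_i|^2\Big).$$

All coefficients are positive, so comparison with (2) gives $|w_l|^2=e^{O(\eta l)}F_l$.

For $i>j$, Lemma A.2(i) gives $|\langle e_i,e_i'\rangle|\le(|\theta_i|+O(\delta))|e_i||e_i'|$. For $i=j$, the cosine between $e_j$ and $e_j'$ is $O(\delta)$. By (8), (9) and Cauchy–Schwarz,

$$|\theta_l|\le\max_{j<i<l}|\theta_i|+O(\eta),$$

where an empty maximum is zero. Hence $|\theta_l|=O(\eta L)$.

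The hypothesis of (a) says that $\eta L^2\to0$. Thus $\theta_l^2=O(\eta)$, and

$$|u_l|^2=(1+O(\eta))\Big(m_{j,l}+\chi_b\sum_{j<i<l}m_{i,l}|u_i|^2\Big).$$

It follows that $|u_l|^2=e^{O(\eta l)}Z_{j,l}(\chi_b)$. By (5), $|J\xi|^2=(1+O(\eta L))R_j^*$ w.o.p.

**Step 4: averaging over $\xi$.** For fixed weights, $\mathbb E_\xi|J\xi|^2=R_j$ and $\mathbb E_\xi|J\xi|^4\le3R_j^2$. By Markov's inequality, w.o.p. over the weights, the exceptional $\xi$ of Step 3 have probability at most $1/n$. By Cauchy–Schwarz, they contribute at most $\sqrt{3/n}\,R_j$ to the mean. Hence $R_j=(1+O(\eta L))R_j^*$ w.o.p., for all $j$. This proves (a).

**Two inputs.** Now assume the hypotheses of (b), and let constants depend on $L$ and $K_0$. Let $u_l$ be the trajectory of the second input, with $e_0'=O_0^\top x_0'$. Steps 1 and 2 hold unchanged, using Lemma A.2(ii). Equation (9) becomes

$$F_l\theta_l=m_{0,l}r+\sum_{0<i<l}m_{i,l}F_i\Psi(\theta_i)+O(\delta).$$

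Since $\Psi$ is Lipschitz on $[-1,1]$, w.o.p.,

$$\langle z_l,z_l'\rangle=q_l(r)+O(\delta),\qquad \langle x_l,x_l'\rangle=q_l(r)+\Psi(q_l(r))+O(\delta).\tag{10}$$

This proves (b) for the RMS network.

### A.3. The BatchNorm network

Write $\approx$ for an error $O(n^{-c})$ that holds w.o.p., uniformly over samples and neurons. Vector errors are measured in $|\cdot|$. The constant $c>0$ may decrease from layer to layer.

The inputs have norms $\approx1$ and overlaps $\approx0$, except for the first pair. Run the RMS network with the same weights on each rescaled input $x_0^b/|x_0^b|$, and mark its variables with hats. Put

$$\hat v^b=A_lO_{l-1}^\top\hat x_{l-1}^b,\qquad s_l^2=F_l/F_{l-1}.$$

The number $s_l$ is bounded above and below. By Section A.2, $|\hat v^b|\approx s_l$. Induction in (3) gives $|q_l(r)|\le|r|$. So, by (10), both $(\hat v^b)_b$ and $(\hat x_{l-1}^b)_b$ have overlaps $\approx0$ outside the first pair. In particular, the batch mean of $\hat x_{l-1}^b$ is $\approx0$.

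**Forward pass.** Suppose $x_{l-1}^b\approx\hat x_{l-1}^b$. Let

$$v^b=A_lO_{l-1}^\top\Big(x_{l-1}^b-\frac1B\sum_{b'}x_{l-1}^{b'}\Big),\qquad V_l=\frac1B\sum_bv^bv^{b\top}.$$

Then $v^b\approx\hat v^b$, so

$$\tau(V_l)\approx s_l^2,\qquad \frac{\|V_l\|_F^2}{n^2}=\frac1{B^2}\sum_{b,b'}\langle v^b,v^{b'}\rangle^2\approx0.$$

The batch variance of neuron $i$ is $o_i^\top V_lo_i$, where $o_i$ is row $i$ of $O_l$. This row is a normalized Gaussian vector independent of $V_l$. Hanson–Wright with $t=\|V_l\|_F\log^2n$ shows that every batch variance is $\approx s_l^2$. Hence

$$z_l^b\approx O_l\hat v^b/s_l\approx\hat z_l^b,$$

and $x_l^b\approx\hat x_l^b$. This closes the induction and proves the correlation claim.

**Backward pass.** In each network, the batch Jacobian is a product of at most $3L$ factors of bounded operator norm. We compare corresponding factors in the norm $\|\cdot\|_F/\sqrt{nB}$.

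- The weight factors are identical.
- For each neuron, the BatchNorm derivative is $s_l^{-1}+o(1)$ times a projection of corank two in $\mathbb R^B$. For each sample, the RMS derivative is $s_l^{-1}+o(1)$ times a projection of corank one in $\mathbb R^n$. Both factors are thus $s_l^{-1}I+o(1)$.
- The activation factors differ by $o(1)$. Indeed, $z_l$ and $\hat z_l$ are close in mean square, the entries of $\hat z_l$ have asymptotically Gaussian empirical law, and $\phi'$ is bounded and continuous almost everywhere.

By telescoping, the two Jacobians differ by $o(1)$ in this norm. The RMS estimate holds w.o.p., so it holds for all $B$ samples at once. Therefore $R_j=R_j^*+o(1)$. Since $R_j^*$ is bounded below, (b) follows. ∎

## B. Proofs for Section 4

### B.1. Proof of Theorem 4.2 and Corollary 4.3

**The moments.** The moments of $\nu$ are the Catalan numbers $\mathrm{Cat}_k$. Hence

$$\mu_k=\mathrm{Cat}_k+O(\lambda_*^k)\sim4^kk^{-3/2}/\sqrt\pi.$$

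We use two facts about the $\lambda_i$, both valid w.o.p.

- The largest is at most $4+O(\delta)$. Indeed, $\mathbb P(\|G\|>2+t)\le e^{-nt^2/2}$ (Davidson and Szarek, 2001).
- Their empirical law is within Kolmogorov distance $O(\delta)$ of $\nu$. The expected empirical law is within $O(n^{-1/2})$, including for square matrices (Götze and Tikhomirov, 2010). Replacing one row of $G$ changes the distribution function by at most $2/n$. McDiarmid's inequality at $n$ quantiles of $\nu$ then gives the claim.

Let $k=l-j\le L\le n^{1/10}$. By these facts, the tied coordinates contribute $\int_{\lambda_*}^4\lambda^kd\nu+O(4^k\delta)$ to $m_{j,l}$.

If $\lambda_*>0$, the other coordinates form a block of size $(\nu_0+O(\delta))n$. Apply Lemma A.1 to each column of the product in this block. Each factor $DU_i$ multiplies the squared norm of a column by $\bar\lambda+O(\delta)$. Altogether,

$$m_{j,l}=\mu_k+O(k4^k\delta)=\mu_k\big(1+O(L^{5/2}\delta)\big),\qquad \Lambda=O(L^{3/2}).$$

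Each $Z_{j,l}$ is a positive sum of products of at most $L$ moments. So $R_j^*=\rho_{j,L}(1+O(L^{7/2}\delta))$. Also $\Lambda L^3\delta=O(L^{9/2}\delta)\to0$. Theorem 3.2 now gives the first assertion.

**The threshold.** Put $S=1/\chi_c$. Then

$$S=\int_{\lambda_*}^4\frac{\lambda}{4-\lambda}\,d\nu+\nu_0\frac{\bar\lambda}{4-\bar\lambda}.$$

For $\lambda_*=0$, this is $\sum_{k\ge1}\mathrm{Cat}_k4^{-k}=1$. For $\lambda_*>0$, strict convexity of $\lambda/(4-\lambda)$ gives $S<1$. As $\lambda_*\uparrow4$, the integral vanishes and $\nu_0,\bar\lambda\to1$, so $S\to1/3$.

**Solving the recursion.** Write $Z_l(t)$ for $Z_{j,j+l}(t)$ with the moments $\mu_k$. Let $M(z)=\sum_{k\ge1}\mu_kz^k$. By (2),

$$\sum_{l\ge1}Z_l(t)z^l=\frac{M(z)}{1-tM(z)}.\tag{11}$$

Put $s=\sqrt{1-4z}$. Then $M$ equals $(1-s)/(1+s)$ plus a function analytic in a disc of radius greater than $1/4$. Near $z=1/4$, therefore,

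$$M=S-2s+O(s^2).$$

Suppose $0<tS\le1$. All $\mu_k$ are positive, so $|tM(z)|<1$ when $|z|\le1/4$ and $z\ne1/4$. The expansion shows that $1-tM$ has no zero in a punctured slit neighborhood of $1/4$. By compactness, (11) is analytic in a slightly larger disc slit along $[1/4,\infty)$. Near $1/4$ it equals

$$\frac{S}{1-tS}-\frac{2s}{(1-tS)^2}+O(s^2)\quad\text{if }tS<1,\qquad \frac{S^2}{2s}(1+o(1))\quad\text{if }tS=1.$$

For such functions, a leading singular term $(1-4z)^{-a}$ with $a=\pm\frac12$ gives coefficients asymptotic to $4^ll^{a-1}/\Gamma(a)$ (Flajolet and Sedgewick, 2009, Corollary VI.1). Thus

$$Z_l(t)\sim\frac{4^l\,l^{-3/2}}{\sqrt\pi\,(1-tS)^2}\quad(tS<1),\qquad Z_l(t)\sim\frac{S^2\,4^l}{2\sqrt{\pi l}}\quad(tS=1).\tag{12}$$

If $tS>1$, there is a unique $z_t\in(0,1/4)$ with $tM(z_t)=1$. It is a simple pole of (11), and the only singularity with $|z|\le z_t$. Hence $Z_l(t)\sim c_tz_t^{-l}$. The point $z_t$ is strictly decreasing in $t$.

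Insert these estimates into $\rho_{j,L}=F_jZ_{L-j}(\chi_b)/F_L$, where $F_l=Z_l(\chi_f)$ and $\chi_f<\chi_b$. This gives (i) and (iii). In the critical case it gives the stated constant, and

$$\rho_{j,L}\asymp(L/j)^{3/2}(L-j)^{-1/2}\qquad(0<j<L),$$

which proves (ii).

**ReLU.** Take $\lambda_*=0$ and $t=\chi_b=1$. Then (11) equals $(1/s-1)/2$, so $Z_L(1)=\frac12\binom{2L}L$. Since $F_L\ge\mathrm{Cat}_L$, we get $\rho_{0,L}\le(L+1)/2$. The rest of Corollary 4.3 follows from (i) and (ii). ∎

### B.2. Proof of Theorem 4.4

Let $t=\chi_fS<1$, so that $\omega=(1-t)^2$. By (3),

$$K_l(r)=p_{l,0}\,r+\sum_{0<i<l}p_{l,i}\frac{\Psi(K_i(r))}{\chi_f},\qquad p_{l,0}=\frac{\mu_l}{F_l},\quad p_{l,i}=\frac{\chi_f\mu_{l-i}F_i}{F_l}.$$

The weights $p_{l,i}$ sum to one. For fixed $i,k\ge1$, (12) gives

$$p_{l,0}\to\omega,\qquad p_{l,i}\to\omega\chi_fF_i4^{-i},\qquad p_{l,l-k}\to\chi_f\mu_k4^{-k}.$$

By (11), $\sum_{i\ge1}F_i4^{-i}=S/(1-t)$. The limiting weights therefore sum to $(1-t)^2+t(1-t)+t=1$. So indices far from both $0$ and $l$ carry vanishing weight, and

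$$K_l(r)=a(r)+\sum_{0<k<l}\mu_k4^{-k}\,\Psi(K_{l-k}(r))+o(1),\tag{13}$$

where

$$a(r)=\omega\Big(r+\sum_{i\ge1}F_i4^{-i}\Psi(K_i(r))\Big).$$

This series converges uniformly, so $a$ is continuous. Also $|a|\le1-t$.

The map $q\mapsto a(r)+S\Psi(q)$ sends $[-1,1]$ into itself. It strictly decreases distances, because $S|\Psi'(q)|\le S\chi_b|q|<1$ for $|q|<1$. It thus has a unique fixed point $K_\infty(r)$. Uniqueness and compactness make $K_\infty$ continuous.

Let $\epsilon=\limsup_l|K_l(r)-K_\infty(r)|$. By (13),

$$\epsilon\le S\max\big\{|\Psi(q)-\Psi(K_\infty(r))|:\ |q|\le1,\ |q-K_\infty(r)|\le\epsilon\big\}.$$

If $\epsilon>0$, the right side is strictly less than $\epsilon$. Hence $\epsilon=0$.

By induction, $K_l$ is a power series with nonnegative coefficients summing to one. It has no constant term, and its linear coefficient is $p_{l,0}$. Thus $|K_l(r)-p_{l,0}r|\le r^2$, and $p_{l,0}r\le K_l(r)\le r$ on $[0,1]$. Let $l\to\infty$. ∎

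## C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

Define $H_l$ by recursion (4) with $\chi_b$ in place of $\chi_f$. Unrolling gives $\tau(\Sigma_l)=F_l$ and $\tau(H_l)=Z_{0,l}(\chi_b)$. With $\beta_l=(1+\chi_b\kappa_l)/(1+\chi_f\kappa_l)$, we have the identity

$$\Sigma_l+\chi_bF_lI=\beta_l(\Sigma_l+\chi_fF_lI)+(\beta_l-1)\Big(\frac{F_l}{\kappa_l}I-\Sigma_l\Big).\tag{14}$$

**(a)** The hypothesis makes the last term of (14) positive semidefinite. If $H_l\succeq b_l\Sigma_l$, then

$$H_l+\chi_b\tau(H_l)I\succeq b_l(\Sigma_l+\chi_bF_lI)\succeq b_l\beta_l(\Sigma_l+\chi_fF_lI).$$

Hence $H_{l+1}\succeq b_l\beta_l\Sigma_{l+1}$. Start from $H_1=\Sigma_1$ and take traces at layer $L$.

If every core is the same projection of rank $\kappa n$, then each $\Sigma_l$ is a multiple of it. Also $Z_{0,L}(t)=\kappa(1+t\kappa)^{L-1}$. This gives equality.

**(b)** Let $\Pi$ project onto the eigenvectors of $\Sigma_l$ with eigenvalue above $F_l/\kappa_l$. It depends only on the cores. Repeating (6) and (7) with $\Pi P_{i,l}$ in place of $P_{i,l}$ gives

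$$|\Pi w_l|^2=\tau(\Pi\Sigma_l)+O(\delta).$$

By Section A.3, therefore,

$$\tau(\Pi V_l)=\tau(\Pi\Sigma_l)/F_{l-1}+o(1),\qquad \tau(V_l)=F_l/F_{l-1}+o(1).$$

The batch covariance of $W_lx_{l-1}$ is $O_lV_lO_l^\top$. So the hypothesis gives $\tau(\Pi V_l)\le\tau(\Pi)\tau(V_l)/\kappa_l$. It follows that the positive part of $\Sigma_l-(F_l/\kappa_l)I$ has normalized trace $o(1)$.

The induction in (a) now gives $H_L\succeq b\Sigma_L-E$, where $E\succeq0$. We have $\tau(E)=o(1)$, because $L$ and the norms of the cores are bounded. Take traces and apply Theorem 3.2(b). ∎

For scheme (1) with $\chi_b\le1$, all cores equal $D$. Thus $\|\Sigma_l\|\to4^l\big(1+\chi_f\sum_{0<i<l}F_i4^{-i}\big)\asymp4^l$. Together with (12), this gives the estimate $\dim\Sigma_l\asymp n\,l^{-3/2}$ stated in Section 5.

### C.2. Proof of Proposition 5.2

Each layer has the law of $G$. So, in probability,

$$\|A_l\|^2\to4,\qquad m_{l-1,l}\to1,\qquad \det(A_l^\top A_l)^{1/n}\to e^{-1}.$$

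The first two limits give $m_{j,l}\le4^{l-j-1}+o(1)$. The third, with the arithmetic–geometric mean inequality, gives $m_{j,l}\ge e^{-(l-j)}-o(1)$. Theorem 3.2(b) therefore applies.

Let $N=L-1$ and write $Z_{0,L}(t)=\sum_{k=0}^Na_kt^k$. The coefficient $a_k$ is a sum over the choices of $k$ intermediate layers. Hence

$$a_k\le\binom Nk4^{N-k}+o(1),\qquad a_N=1+o(1).$$

In particular, $Z_{0,L}(\chi_b)\ge\chi_b^N-o(1)$.

Choose $\chi'\in(4,\chi_b)$. By the entropy bound for binomial sums, there is $\epsilon>0$ such that, for all $N$,

$$\sum_{k\le\epsilon N}\binom Nk4^{N-k}\chi_f^k\le(\chi')^N.$$

For $k>\epsilon N$, we have $\chi_f^k\le2^{-\epsilon N}\chi_b^k$. Therefore

$$\frac1{R_0^*}=\frac{Z_{0,L}(\chi_f)}{Z_{0,L}(\chi_b)}\le(\chi'/\chi_b)^N+2^{-\epsilon N}+o(1),$$

which proves the claim. ∎
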